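# THE OPTIMAL R-FACTOR OF SECANT-LIKE METHODS WITH 0 < λ < 1 SATISFIES NO ALGEBRAIC PARTIAL DIFFERENTIAL EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the semilocal theory of secant-like methods can be improved in closed form. For the secant method (λ = 0) and Newton's method (λ = 1), the optimal a priori error bounds under a Lipschitz condition are given by classical elementary formulas. We prove that for each 0 < λ < 1 the optimal R-factor, as a function of the two initial distances, satisfies no algebraic partial differential equation. Nor do the optimal error bounds have elementary formulas of length bounded independently of the step. If λ < 1 and the Lipschitz and center-Lipschitz constants differ, the convergence threshold of the usual majorizing sequence satisfies no algebraic differential equation either. The proofs rest on computing the Galois groups of all variational equations of a birational map of the plane.

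*Key words and phrases*: Secant-like methods, Majorizing sequence, Optimal error bounds, Differential transcendence, Difference Galois group.

## 1. INTRODUCTION

Let $F:\mathcal D\to\mathcal Y$ be continuously Fréchet differentiable, where $\mathcal D$ is an open convex subset of a Banach space $\mathcal X$ and $\mathcal Y$ is a Banach space. Closed balls are written $\overline U(x,r)$. To approximate a solution $x^\star$ of

$$F(x)=0,\tag{1.1}$$

the secant-like method [13] with parameter $\lambda\in[0,1]$ starts from $x_{-1},x_0\in\mathcal D$ and computes

$$y_n=\lambda x_n+\mu x_{n-1},\qquad x_{n+1}=x_n-[y_n,x_n;F]^{-1}F(x_n),\qquad \mu:=1-\lambda.\tag{1.2}$$

Argyros, Ezquerro, Hernández-Verón, Hilout and Magreñán [2] study (1.2) under the following conditions, in which $x,y,z$ range over $\mathcal D$, $c\ge0$ and $K,M,\eta>0$:

- ($\mathcal C_1$) $[x,y;F]$ is a bounded linear operator with $[x,y;F](x-y)=F(x)-F(y)$;
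- ($\mathcal C_2$) $\|x_0-x_{-1}\|\le c$;
- ($\mathcal C_3$) $F'(x_0)$ is invertible and $\|F'(x_0)^{-1}([x,y;F]-[z,y;F])\|\le K\|x-z\|$;
- ($\mathcal C_4$) $[y_0,x_0;F]$ is invertible and $\|x_1-x_0\|\le\eta$;
- ($\mathcal C_5$) $\|F'(x_0)^{-1}([x,y;F]-F'(x_0))\|\le M(\|x-x_0\|+\|y-x_0\|)$.

Their majorizing sequence is $t_{-1}=0$, $t_0=c$, $t_1=c+\eta$,

$$t_{n+2}=t_{n+1}+\frac{K\,(t_{n+1}-t_n+\mu(t_n-t_{n-1}))}{1-M(\mu(t_n-t_0)+(1+\lambda)(t_{n+1}-t_0))}\,(t_{n+1}-t_n).\tag{1.3}$$

We call it *admissible* if all the denominators are positive. It then increases to a finite limit $t^\star$. In [2] one finds an explicit sufficient criterion for admissibility and an explicit upper bound for $t^\star-t_n$. Results of the same kind for related sequences appear in [1, 3, 4].

One would like such refinements to end with optimal formulas. For $K=M$ this has happened at both ends of the family, in the work of Gragg and Tapia [12] for $\lambda=1$ and of Potra and Pták [17] for $\lambda=0$. We show that it happens nowhere in between.

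Put $\varphi=(1+\sqrt5)/2$. Under ($\mathcal C_1$)–($\mathcal C_4$) and $4K\eta(1+\mu Kc)<1$, the smallest valid bound for $K\|x_n-x^\star\|$ is a function $E_n(Kc,K\eta)$; see Theorem 2.4. The optimal R-factor is $R=\lim E_n^{1/\varphi^n}$. Our main results, Theorems 3.5 and 3.6, are the following.

1. If $0<\lambda<1$, then $R$ is real analytic but satisfies no algebraic partial differential equation.
2. If $0<\lambda<1$, no such equation is satisfied by all $E_n$ with $n$ large. Hence the $E_n$ have no elementary formulas of bounded length, even with constants depending arbitrarily on $n$.
3. If $0\le\lambda<1$ and $K\ne M$, the largest $\eta$ for which (1.3) is admissible, as a function of $c$, satisfies no algebraic differential equation.

The first two statements concern the true worst case of the method. The third concerns the sequence (1.3), and we do not claim that (1.2) must diverge when (1.3) is not admissible.

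The closest earlier results known to us treat iteration in one variable. They are due to Ritt [19], Boshernitzan and Rubel [6], Becker and Bergweiler [5] and Casale [9]. They do not apply here, because the memory in (1.2) leads to a map of the plane. The idea of studying the Zariski closure of the jets of a dynamical system is Malgrange's [16], and its link with difference Galois theory appears in [10]. Invariant foliations of birational maps were studied in [7, 8]. We have to exclude all the structures suggested by Lie's classification of plane pseudogroups, for every parameter value in question.

Section 2 constructs the optimal quantities. Section 3 proves the three statements. Numerical examples follow in Section 4, including a counterexample to [2, Lemma 2.4].

## 2. SEMILOCAL CONVERGENCE AND OPTIMAL ERROR BOUNDS

Unless stated otherwise, $0\le\lambda<1$. We begin with the majorizing sequence. Put $k=K/M$ and

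$$w_n=1-2M(t_n-t_0),\qquad z_n=(u_n,v_n)=\frac M{w_n}\,(t_n-t_{n-1},\ t_{n+1}-t_n).$$

Then $w_{n+1}=w_n(1-2v_n)$, and the denominator in (1.3) is $w_n(1-(1+\lambda)v_n)$. So $z_0=(Mc,M\eta)$ and $z_{n+1}=T(z_n)$, where

$$T(u,v)=(f(v),g(u,v)),\qquad f=\frac v{1-2v},\qquad g=f\cdot\frac{k(v+\mu u)}{1-(1+\lambda)v}.\tag{2.1}$$

The sequence is admissible exactly when this orbit stays in $S=[0,\infty)\times(0,\frac12)$. We write $O=(0,0)$, and $a_0=0,\ a_1=1,\dots$ for the Fibonacci numbers.

The first lemma uses a familiar argument for monotone planar maps; compare [15].

**Lemma 2.1.** *There is a strictly decreasing real analytic function $\Phi:[0,\infty)\to(0,\frac12)$, depending on $k$ and $\lambda$, such that (1.3) is admissible if and only if $M\eta\le\Phi(Mc)$. The graph $\Gamma$ of $\Phi$ and the set $\Omega=\{u>0,\ 0<v<\Phi(u)\}$ are each mapped into themselves by $T$. If $v_0=\rho\,\Phi(u_0)$ with $0<\rho<1$, then $v_n\le\rho^{a_{n+1}}$.*

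*Proof.* Suppose that an orbit $(\bar u_n,\bar v_n)$ stays in $S$, and that $z_0\in S$ satisfies $u_0\le\bar u_0$ and $v_0\le\rho\bar v_0$ with $\rho\le1$. Induction in (2.1) gives

$$u_n\le\rho^{a_n}\bar u_n,\qquad v_n\le\rho^{a_{n+1}}\bar v_n.\tag{2.2}$$

The fixed points of $T$ in $S$ are $z^*=(u^*,v^*)=(\frac{1-\alpha}{2\alpha},\frac{1-\alpha}2)$, where $\alpha\in(0,1)$ solves

$$(1+\lambda)\alpha^3+(\mu+k)\alpha^2-k\lambda\alpha-k\mu=0.\tag{2.3}$$

The signs at $0$ and $1$ and Descartes' rule show that there is exactly one.

Let $\mathcal A$ be the set of points whose orbits stay in $S$, and let $\mathcal A_0\subset\mathcal A$ consist of those whose orbits tend to $O$. By (2.2), a point is in $\mathcal A_0$ if and only if its orbit reaches $(0,u^*)\times(0,v^*)$ without leaving $S$. So $\mathcal A_0$ is open in $S$, and for each $u$ it contains $(u,v)$ when $v$ is small.

Define $\Phi(u)=\sup\{v:(u,v)\in\mathcal A\}$. By (2.2), $\Phi$ is nonincreasing. As $v_0\uparrow\Phi(u_0)$, no $v_n$ can tend to $\frac12$, since $v_{n+1}$ would tend to infinity. Hence $\Gamma\subset\mathcal A$. By (2.2) and openness, $\mathcal A_0$ is exactly the part of $S$ below $\Gamma$. This proves everything except strict monotonicity and analyticity.

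On $\Gamma$ we have $u_{n+1}=f(\Phi(u_n))$, and $f\circ\Phi$ is positive and nonincreasing. So $u_{2n}$ and $u_{2n+1}$ converge monotonically to positive limits $s,s'$. Passing to the limit in (2.1) gives

$$s+\mu ss'=ks'^2(1+2s)+k\mu ss'(1+2s)(1+2s'),$$

and the same equation with $s,s'$ exchanged. Subtraction yields $s-s'=k(s'-s)(s+s'+2ss')$, so $s=s'$. Thus every orbit on $\Gamma$ tends to $z^*$.

At $z^*$ we have $f'=\alpha^{-2}$, $0<g_u<v^*/u^*=\alpha$ and $g_v>gf'/f=1/\alpha$. The characteristic polynomial $\nu^2-g_v\nu-f'g_u$ therefore has one root in $(-1,0)$ and one in $(1,\infty)$. Neither eigenvector is vertical. By the stable manifold theorem, the local stable curve is an analytic graph over $u$. It lies in $\mathcal A\setminus\mathcal A_0=\Gamma$, so $\Phi$ is analytic near $u^*$.

Finally, $\Gamma$ is the subset of $S$ where $g(u,v)=\Phi(f(v))$. Since $g_v-(\Phi'\circ f)f'>0$, the implicit function theorem carries analyticity backward along each orbit. It also gives $\Phi'<0$, because $g_u>0$. ∎

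The next construction parallels that of Freeman [11] for the secant map.

**Lemma 2.2.** *For $z_0\in\Omega$, the limit $\mathcal G(z_0)=-\lim\varphi^{-n}\log(t^\star-t_n)$ exists. The function $\mathcal G$ is positive, nonconstant and real analytic on $\Omega$, and $\mathcal G\circ T=\varphi\,\mathcal G$.*

*Proof.* By Lemma 2.1 and (2.1), $w_n\to w_\infty>0$ and $v_{n+1}/v_n\to0$. Hence $M(t^\star-t_n)\sim w_\infty v_n$, and it suffices to study $\ell_n=-\log(k\mu v_n)$.

Formula (2.1) gives $\ell_{n+1}=\ell_n+\ell_{n-1}+\varepsilon(z_{n-1})$, where

$$\varepsilon=\log\frac{(1-2v)(1-2g)(1-(1+\lambda)g)}{1+g/(\mu f)}.$$

This function is analytic on $\Omega$ and holomorphic near $O$. Solving the recurrence, we get

$$\sqrt5\,\lim\varphi^{-n}\ell_n=\ell_1+\varphi^{-1}\ell_0+\sum_{j\ge0}\varphi^{-j-1}\varepsilon(T^jz_0).$$

For small $\delta$, the complex polydisc $|u|<2\delta$, $|v|<\delta$ is mapped into itself. A complex neighborhood of $z_0$ eventually enters it, so the series converges uniformly on that neighborhood.

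The functional equation follows by shifting $n$. If $v_0=\rho\Phi(u_0)$, Lemma 2.1 gives $\mathcal G\ge(\varphi/\sqrt5)\log(1/\rho)$. So $\mathcal G$ is positive and unbounded. ∎

We set $R=e^{-\mathcal G}$. The majorization argument of [2] needs only admissibility.

**Theorem 2.3.** *Suppose that ($\mathcal C_1$)–($\mathcal C_5$) hold, $M\eta\le\Phi(Mc)$ and $\overline U(x_0,t^\star-c)\subset\mathcal D$. Then (1.2) is well defined and converges to a solution $x^\star$ of (1.1), with $\|x_n-x^\star\|\le t^\star-t_n$.*

*Proof.* Assume that $\|x_{j+1}-x_j\|\le t_{j+1}-t_j$ for $-1\le j\le n$. Then $x_{n+1}$ and $y_{n+1}$ lie in the ball. By ($\mathcal C_5$) and the Banach lemma, $[y_{n+1},x_{n+1};F]^{-1}F'(x_0)$ exists, and its norm is at most the reciprocal of the denominator in (1.3). Applying ($\mathcal C_3$) to

$$F(x_{n+1})=([x_{n+1},x_n;F]-[y_n,x_n;F])(x_{n+1}-x_n)$$

completes the induction. It also shows that $F(x_n)\to0$. ∎

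For $k=1$, put $(u,v)=(Kc,K\eta)$, $\Delta=1-4v(1+\mu u)$ and $E_n(u,v)=K(t^\star-t_n)$.

**Theorem 2.4.** *Conditions ($\mathcal C_1$) and ($\mathcal C_3$) imply ($\mathcal C_5$) with $M=K$. For $k=1$, the sequence (1.3) is admissible if and only if $\Delta\ge0$. In that case $E_n$ is the maximum of $K\|x_n-x^\star\|$ over all problems satisfying ($\mathcal C_1$)–($\mathcal C_4$) and $\overline U(x_0,t^\star-c)\subset\mathcal D$. One problem attains the maximum for all $n$.*

*Proof.* By ($\mathcal C_1$),

$$F(x_0+h)-F(x_0)-[x_0,y;F]h=([x_0+h,y;F]-[x_0,y;F])(x_0+h-y).$$

Dividing by $\|h\|$ and letting $h\to0$ along rays gives $\|F'(x_0)^{-1}(F'(x_0)-[x_0,y;F])\|\le K\|y-x_0\|$. One more use of ($\mathcal C_3$) gives ($\mathcal C_5$).

Let $\chi(\xi)=\xi^2-\xi+v(1+\mu u)$. The numbers $\xi_n=K(t_n-t_0)$ are the iterates (1.2) for $\chi$ from $\xi_{-1}=-u$, $\xi_0=0$. If (1.3) is admissible, their limit is a zero of $\chi$, so $\Delta\ge0$.

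Conversely, let $\Delta\ge0$. Write $\xi_\pm=(1\pm\sqrt\Delta)/2$ and $\hat\xi_n=\lambda\xi_n+\mu\xi_{n-1}$. Then

$$\xi_\pm-\xi_{n+1}=\frac{(\xi_\pm-\xi_n)(\xi_\pm-\hat\xi_n)}{1-\xi_n-\hat\xi_n}.\tag{2.4}$$

By induction $\xi_n<\xi_-\le\frac12$, so (1.3) is admissible. The function $F(x)=\chi(Kx)/K$, with $x_{-1}=-c$ and $x_0=0$, satisfies all the conditions and attains the bound of Theorem 2.3. ∎

For $\Delta>0$, put $\theta(\xi)=(\xi_--\xi)/(\xi_+-\xi)$ and $\theta_n=\theta(\xi_n)$. Then (2.4) gives

$$E_n=\sqrt\Delta\,\frac{\theta_n}{1-\theta_n},\qquad \theta_{n+1}=\theta_n\,\theta(\hat\xi_n).\tag{2.5}$$

This contains the classical formulas $\theta_n=\theta_0^{2^n}$ for $\lambda=1$ and $\theta_n=\theta_0^{a_{n+1}}\theta_{-1}^{a_n}$ for $\lambda=0$. It also shows how slowly the optimal R-factor improves as the method approaches Newton's.

**Proposition 2.5.** *Fix $k=1$, $u>0$ and $0<v<\frac14$. As $\lambda\uparrow1$, $-\log R$ lies between positive constant multiples of $L^{1-\log_2\varphi}$, where $L=\log(1/\mu)$.*

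*Proof.* Uniformly in $n$ and in $\lambda$ near $1$, the number $\theta(\hat\xi_n)$ is bounded away from $1$ and comparable to $\max(\theta_n,\mu\theta_{n-1})$. So $l_n=-\log\theta_n$ satisfies, up to an error bounded by a constant $C$, the monotone recurrence

$$m_{n+1}=m_n+\min(m_n,\ m_{n-1}+L).$$

Thus $l_n-C$ is a supersolution and $l_n+C$ is a subsolution.

Choose $n_0$, independent of $\lambda$, with $l_{n_0}\ge C+2$. Since $l_n\le2^nl_0$, we may compare on both sides with solutions having $(m_{n_0},m_{n_0+1})=(b,2b)$, for two constants $b>0$. Such a solution doubles until an index $N=\log_2L+O(1)$. From then on, $m_n+L$ obeys the Fibonacci recurrence. Hence $\lim\varphi^{-n}m_n$ is comparable to $L\varphi^{-N}$. ∎

**Remark 2.6.** (a) Suppose that $z_0,\dots,z_N\in S$. If $v_N,v_{N+1}\le v^*$, then $z_{N+1}\le z^*$ componentwise and (1.3) is admissible. If $v_N,v_{N+1}>v^*$, it is not. Every orbit starting off $\Gamma$ eventually passes the first test or leaves $S$.

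(b) Criterion (2.5) of [2] reads $g/f\le\alpha\le1-2v$ at $z_0$. It implies $z_1\le z^*$, so the region it describes meets $\Gamma$ only at $z^*$.

## 3. NONEXISTENCE OF CLOSED FORMS

Throughout this section,

$$0\le\lambda<1,\qquad k>0,\qquad (k,\lambda)\ne(1,0).\tag{3.1}$$

Since $f$ is a Möbius map and $g$ is affine in $u$, the map $T$ is an isomorphism between the subsets

$$\mathcal U=\{v(1-2v)(1-(1+\lambda)v)\ne0\},\qquad \mathcal V=\{u(1+2u)(1+\mu u)\ne0\}$$

of $\mathbb C^2$. So $\sigma\rho=\rho\circ T$ defines an automorphism of $\mathbb K=\mathbb C(u,v)$. A *unit* is a rational function with no zeros or poles in $\mathcal U$. The Jacobian $J=-f'g_u$ is a unit, and it vanishes on $v=0$.

Give $u^iv^j$ the weight $i+j\varphi$. The *leading term* of a nonzero polynomial is its unique term of least weight. Extend this notion multiplicatively to $\mathbb K^*$. Let $\operatorname{wt}\rho$ be the weight of the leading term, with $\operatorname{wt}0=+\infty$. If the leading term of $\rho$ is a multiple of $u^iv^j$, then

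$$\operatorname{wt}(u\rho_u/\rho-i)>0,\qquad \operatorname{wt}(v\rho_v/\rho-j)>0.\tag{3.2}$$

**Lemma 3.1.** *(a) We have $\operatorname{wt}\sigma\rho=\varphi\operatorname{wt}\rho$, and the fixed field of $\sigma$ is $\mathbb C$.*

*(b) Let $\gamma(t)$ be a holomorphic arc with $\gamma(0)=O$ on which $v(v+\mu u)\not\equiv0$. Then $T^n\gamma(t)\in\mathcal U$ for small $t\neq0$. For $n\ge1$, the coordinates of $T^n\gamma$ vanish to finite orders $m_{n-1},m_n$, and $m_n/m_{n-1}\to\varphi$. For each $\rho\in\mathbb K^*$ and all large $n$, $\rho$ is asymptotic to its leading term along $T^n\gamma$.*

*Proof.* (a) The leading terms of $f$ and $g$ are $v$ and $k\mu uv$, of weights $\varphi$ and $\varphi^2$. This gives the formula. A nonzero fixed element therefore has a constant leading term. Subtracting it leaves a fixed element of positive weight, which must be zero.

(b) Let $m_n$ be the order of $v$ on $T^n\gamma$. By (2.1), $m_0<m_1<\infty$, and inductively $m_{n+1}=m_n+m_{n-1}$ for $n\ge1$. So the ratios tend to $\varphi$. For large $n$, any given finite set of monomials is then ordered by vanishing order exactly as it is by weight. ∎

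The next lemma is where the case $(k,\lambda)=(1,0)$ separates from all the others.

**Lemma 3.2.** *Let $P\ne0$ be a polynomial such that $\sigma P/P$ is a unit. Then $P(O)\ne0$. If $k\ne1$, then $P$ is constant.*

*Proof.* If $P$ vanishes on an arc in $\mathcal U$, it vanishes on its image. Hence $P$ cannot vanish on an arc of the kind in Lemma 3.1(b).

Take $b\in\{0,-\frac12,-\frac1\mu\}$ and $\gamma(t)=T(b,t)$. On this arc $v\not\equiv0$, and

$$v+\mu u=f(t)\,\frac{k(t+\mu b)+\mu(1-(1+\lambda)t)}{1-(1+\lambda)t}.$$

This vanishes identically only if $k=1-\lambda^2$ and $b=-1/k$. For our three values of $b$, that is possible only when $(k,\lambda)=(1,0)$. So none of the lines $u=b$ is a component of $\{P=0\}$, and every component meets $\mathcal V$.

Now $T$ gives a bijection from the components meeting $\mathcal U$ to those meeting $\mathcal V$. By counting, every component meets $\mathcal U$, so $v=0$ is not a component. Neither is $v+\mu u=0$, whose image is dense in $v=0$. Any other irreducible curve through $O$ carries an arc as in Lemma 3.1(b). Thus $P(O)\ne0$.

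Suppose now that $m=\deg P\ge1$, and normalize $P(O)=1$. Write

$$\sigma P=\kappa\,v^e(1-2v)^i(1-(1+\lambda)v)^jP.$$

We determine the factor by three limits.

- As $v\to0$, $\sigma P\to1$. So $e=0$, $\kappa=1$ and $P=1+P_1(u)v+O(v^2)$.
- As $v\to\frac12$ with $u$ generic, $T$ has a simple pole in a generic direction. So $i=-m$.
- At infinity along a generic line through $O$, $T$ tends to a generic point of $u=-\frac12$, where $P\ne0$. So $i+j+m=0$.

Therefore $(1-2v)^m\sigma P=P$. The coefficient of $v$ gives $P_1(u)=-2m+k\mu uP_1(0)$, that is, $P_1(u)=-2m(1+k\mu u)$.

Next expand the same identity in powers of $v+\mu u$ over $\mathbb C(v)$. The linear coefficient on the left is

$$(1-2v)^m\,\frac{kf(v)\,P_1(f(v))}{1-(1+\lambda)v},$$

and it must be a polynomial. Since $f(1/(1+\lambda))=-1/\mu$, we get $P_1(-1/\mu)=0$. This means $k=1$. ∎

We shall use the lemma in the following way. Suppose that $x\in\mathbb K^N$ satisfies

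$$\Lambda\,\sigma x=x+b,\qquad\text{with }\Lambda,\ \Lambda^{-1},\ b\text{ regular on }\mathcal U.\tag{3.3}$$

Let $P$ be the least common denominator of $x$. Over the ring of regular functions on $\mathcal U$, the least common denominator of $\sigma x$ is $\sigma P$. By (3.3), $\sigma P/P$ is a unit. Hence *$x$ is regular at $O$*.

For a binary form $W(h)$ over $\mathbb K$ in $h=(h_1,h_2)=(du,dv)$, put $T^*W=(\sigma W)(T'h)$.

**Lemma 3.3.** *None of the following exists over $\mathbb K$:*

*(a) a nonzero form $W$ of positive degree with $T^*W\in\mathbb KW$;*

*(b) a function $\rho\ne0$ with $\sigma\rho=J^m\rho$ for some integer $m\ge1$;*

*(c) a linear form $\beta$ with $T^*\beta=\beta+dJ/J$;*

*(d) a cubic form $C$ with $T^*C=JC+\frac12\det(T'h,T''(h,h))$.*

*Proof.* In (b), (c) and (d), each of $\rho$, $1/\rho$, $\beta$ and $C$ satisfies an equation (3.3), and so is regular at $O$. Then (b) contradicts $J(O)=0$, and (c) contradicts the pole of $dJ/J$ along $v=0$. At $O$, equation (d) reads

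$$C_O(1,0)\,h_2^3=kh_2(h_2^2+\mu h_1h_2),$$

which is impossible.

For (a), we may take $W$ squarefree of degree $m$, with coprime polynomial coefficients. Then $T^*W=\omega W$ with $\omega$ a unit, since both forms vanish at only finitely many points of $\mathcal U$.

*Case $m\ge2$.* The discriminant $P$ of $W$ satisfies $J^{m(m-1)}\sigma P=\omega^{2m-2}P$. By Lemma 3.2, $P(O)\neq0$, so $W$ has $m$ distinct linear factors at each point near $O$. But at $(u,0)$ we have $T^*W=W_O(1,k\mu u)\,h_2^m$, which is nonzero for small $u\ne0$. By continuity, $W$ is proportional to $h_2^m$ there, a contradiction.

*Case $m=1$.* Neither $du$ nor $dv$ is invariant up to a factor. So $W$ is proportional to $dv/v-\tau\,du/u$ for some $\tau\in\mathbb K^*$. Invariance means

$$\frac{vf'}f\,\tau\,\sigma\tau=\frac{vg_v}g\,\tau+\frac{ug_u}g.$$

By (3.2), the three coefficients have leading term $1$. Comparing weights gives $\operatorname{wt}\tau=0$. The leading term of $\tau$ is then a constant $\tau_0$ with $\tau_0^2=\tau_0+1$. In particular, $\tau_0$ is irrational.

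The line $v=0$ must be an integral curve of $W$. Otherwise there is an integral arc $(u(t),t)$ with $u(0)>0$, and its image $\gamma$ under $T$ satisfies Lemma 3.1(b). Along the integral arc $T^n\gamma$ we have $\tau=d\log v/d\log u\to m_n/m_{n-1}$. For large $n$ this limit also equals $\tau_0$, which is irrational.

If $W$ had only finitely many irreducible algebraic integral curves, the product $P$ of their equations would have $\sigma P/P$ a unit and $P(O)=0$. This contradicts Lemma 3.2, so there are infinitely many.

The Darboux–Jouanolou theorem [14] states that a polynomial 1-form on $\mathbb C^2$ with infinitely many such curves has a nonconstant rational first integral $\rho$. Thus $u\rho_u+\tau v\rho_v=0$. After subtracting a constant, the leading term of $\rho$ is a multiple of $u^iv^j$ with $(i,j)\ne(0,0)$. Then (3.2) gives $i+\tau_0j=0$, a contradiction. ∎

Let $\mathrm{Diff}_r$ be the connected linear algebraic group of $r$-jets of biholomorphisms $(\mathbb C^2,0)\to(\mathbb C^2,0)$. We view $(z,Z)\in\mathbb C^2\times\mathrm{Diff}_r$ as the jet of a chart $\psi(h)=z+Z(h)$. Let $\mathcal T\in\mathrm{Diff}_r(\mathbb K)$ be the jet of $h\mapsto T(z+h)-T(z)$. Composition with $T$ acts on charts by

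$$\widehat T(z,Z)=(T(z),\ \mathcal T(z)\circ Z).$$

We extend $\sigma$ to the ring $\mathbb K[\mathrm{Diff}_r]$ by $\sigma P=P\circ\widehat T$.

We use the torsor theorem of difference Galois theory [18, Theorem 1.13], applied to the equation $\sigma Z=\mathcal TZ$. It applies because the fixed field of $\sigma$ is $\mathbb C$, and it says the following. *If $\mathfrak m$ is maximal among the proper $\sigma$-stable ideals of $\mathbb K[\mathrm{Diff}_r]$, then its zero set over the algebraic closure $\overline{\mathbb K}$ is a coset $Z_0G(\overline{\mathbb K})$, where the Galois group $G$ is a complex algebraic subgroup of $\mathrm{Diff}_r$.*

**Theorem 3.4.** *Assume (3.1) and let $r\ge2$. Then $G=\mathrm{Diff}_r$.*

*Consequently, let $\mathcal E_n\subset\mathcal U\times\mathrm{Diff}_r$, $n\ge0$, have Zariski dense projections to $\mathbb C^2$ and satisfy $\widehat T\mathcal E_{n+1}\subset\mathcal E_n$. Then no nonzero regular function on $\mathbb C^2\times\mathrm{Diff}_r$ vanishes on all but finitely many $\mathcal E_n$.*

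*Proof.* Suppose that $\mathrm{Diff}_r$ acts on a complex variety and that $G$ fixes a point $p$. Then $x=Z_0p$ does not depend on the choice of the zero $Z_0$ of $\mathfrak m$, so $x$ is defined over $\mathbb K$. After extending $\sigma$ to $\overline{\mathbb K}$, the point $\sigma^{-1}(\mathcal TZ_0)$ is another zero of $\mathfrak m$. Hence

$$\sigma x=\mathcal Tx.\tag{3.4}$$

Let $G_j$ be the image of $G$ in $\mathrm{Diff}_j$.

*Order one.* Every proper algebraic subgroup of $PGL_2$ has a finite orbit on $\mathbb P^1$. If the image of $G_1$ were proper, $G$ would fix a binary form of positive degree up to a factor, and (3.4) would contradict Lemma 3.3(a). So $G_1\supset SL_2$.

If $\det G_1$ had finite order $m$, we could apply (3.4) to the action of $\det^m$ on $\mathbb C^*$. This would contradict Lemma 3.3(b). Thus $G_1=GL_2$.

*Order two.* The kernel of $\mathrm{Diff}_2\to GL_2$ is the space $Q$ of homogeneous quadratic maps $\mathbb C^2\to\mathbb C^2$. As a $GL_2$-module, it is the sum of the irreducible submodules

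$$\{q:\operatorname{div}q=0\}\quad\text{and}\quad\{q:\det(h,q(h))=0\},$$

of dimensions $4$ and $2$. If the submodule $G_2\cap Q$ is proper, it lies in one of these, say $Q_0$.

A jet $h\mapsto Ah+b(h)$ acts affinely on $Q/Q_0$ by $q\mapsto(Aq+b)\circ A^{-1}$. The action of $G_2$ factors through $GL_2$. The central element $2I$ acts with linear part $\frac12I$. It therefore has a unique fixed point, which the whole group fixes. Now (3.4) gives a quadratic map $q$ over $\mathbb K$ with

$$(T')^{-1}(\sigma q)(T'h)\equiv q(h)+\tfrac12(T')^{-1}T''(h,h)\pmod{Q_0}.$$

Taking the divergence, or the determinant with $h$, according to the choice of $Q_0$, contradicts Lemma 3.3(c) or (d). So $G_2=\mathrm{Diff}_2$.

*Higher orders.* Let $\mathfrak g_j$ be the space of homogeneous vector fields of degree $j$ in variables $x,y$. We have

$$[x^2\partial_x,\,x^ay^b\partial_y]=a\,x^{a+1}y^b\partial_y,\qquad [y^2\partial_y,\,x^ay^b\partial_y]=(b-2)\,x^ay^{b+1}\partial_y.$$

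These identities and their mirror images produce every monomial field of degree at least $3$, except $y^3\partial_y$, $xy^3\partial_y$ and their mirror images. The exceptions come from

$$[y^2\partial_x,\,x^ay\,\partial_y]=a\,x^{a-1}y^3\partial_y-2x^ay^2\partial_x,\qquad a=1,2.$$

Thus $[\mathfrak g_2,\mathfrak g_j]=\mathfrak g_{j+1}$ for $j\ge2$. By induction, every nonzero element of $\mathfrak g_j$, $1\le j\le r$, is the lowest term of an element of the Lie algebra of $G$. Hence $G=\mathrm{Diff}_r$ and $\mathfrak m=0$. So zero is the only proper $\sigma$-stable ideal.

For the last assertion, consider those $P\in\mathbb K[\mathrm{Diff}_r]$ that, after multiplication by some nonzero element of $\mathbb C[u,v]$, are regular and vanish on all but finitely many $\mathcal E_n$. They form a $\sigma$-stable ideal. It is proper because the projections are dense, so it is zero. ∎

An *algebraic differential equation* is the vanishing of a nonzero complex polynomial in the independent variables, the unknown function and finitely many of its derivatives. An *elementary formula of length $N$* is a list of $N$ functions on an open set. Each is $u$, $v$, a complex constant, or the result of applying $+,-,\times,\div,\exp$ or $\log$ to earlier ones. For $\lambda\in\{0,1\}$, (2.5) gives such formulas for $E_n$, of length independent of $n$.

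**Theorem 3.5.** *(a) Under (3.1), the function $R$ satisfies no algebraic partial differential equation on any nonempty open subset of $\Omega$. In particular, this holds for the optimal R-factor ($k=1$) whenever $0<\lambda<1$.*

*(b) Let $k=1$ and $0<\lambda<1$. No algebraic partial differential equation is satisfied by all but finitely many $E_n$. There is no $N$ such that every $E_n$ has, even locally, an elementary formula of length at most $N$.*

*Proof.* Since $\Omega$ is connected and the functions are analytic, an equation that holds locally holds on all of $\Omega$.

*Step 1.* Put $H_n=\log\mathcal G$ in case (a), and $H_n=\Delta\circ T^n$ in case (b). Each $H_n$ is nonconstant, and $H_{n+1}-H_n\circ T$ is constant. Let $\mathcal E_n$ consist of the $r$-jets of charts $\psi$ based in $\Omega$ with

$$H_n(\psi(h))=H_n(\psi(0))+h_1.$$

Such charts exist wherever $dH_n\ne0$, and $\widehat T\mathcal E_{n+1}\subset\mathcal E_n$.

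For $(z,Z)\in\mathcal E_n$, the first component of $Z^{-1}$ is the $r$-jet of $H_n(z+h)-H_n(z)$. Taking this component is a dominant map from $\mathrm{Diff}_r$ to the jets of functions vanishing at $0$. By Theorem 3.4, for every $n_0$ the points

$$\big(z,\ (\partial^\gamma H_n(z))_{1\le|\gamma|\le r}\big),\qquad z\in\Omega,\ n\ge n_0,\tag{3.5}$$

are Zariski dense in a space of dimension greater than $r^2/2$.

*Step 2.* If a family of analytic functions on $\Omega$ satisfies one equation $P=0$, its $r$-jets lie in a variety of dimension $O(r)$. To see this, rank the derivatives by total order and then lexicographically. Put $P_0=P$, and let $P_{j+1}$ be the partial derivative of $P_j$ with respect to its highest ranked derivative. This list ends with a nonzero polynomial in $u,v$ alone.

Each member of the family therefore satisfies $P_j\equiv0$ and $P_{j+1}\not\equiv0$ for some $j$. Differentiating $P_j=0$ expresses every proper derivative of its highest ranked derivative as a fixed rational function of $u,v$ and the remaining derivatives of no greater order. Only $O(r)$ derivatives of order at most $r$ remain, which proves the claim.

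*Step 3.* In case (a), the derivatives in (3.5) are fixed rational functions of the $r$-jet of $R$ and of $\log R$.

In case (b), direct calculation gives $\Delta\circ T=\Delta/(1-2v)^2$, and $w_n=\sqrt\Delta+2E_n$. So $H_n=\Delta/(\sqrt\Delta+2E_n)^2$. The derivatives in (3.5) are thus fixed rational functions of $z$, of the $r$-jet of $E_n$ and of $\sqrt\Delta$.

In either case, an equation as in the theorem would confine (3.5) to a variety of dimension $O(r)$. For large $r$ this contradicts Step 1.

*Step 4.* Apart from the values of the constants, there are finitely many formulas of length at most $N$. For each of them, all derivatives of the result are fixed rational functions of the at most $N$ listed functions. So these derivatives satisfy a nonzero polynomial relation that does not depend on the constants. The product of these relations would be an equation satisfied by every $E_n$. ∎

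**Theorem 3.6.** *Let $0\le\lambda<1$. If $K=M$, then $\Phi(u)=1/(4(1+\mu u))$. If $K\ne M$, then $\Phi$ satisfies no algebraic differential equation on any interval.*

*Proof.* The first claim is part of Theorem 2.4. Let $k\ne1$.

If the analytic arc $\Gamma$ were not Zariski dense, its closure would be an irreducible curve $\{P=0\}$ mapped to itself by $T$. Then $\sigma P/P$ would be a unit, contrary to Lemma 3.2. So $\Gamma$ is Zariski dense.

Let every $\mathcal E_n$ be the set of $r$-jets of real analytic charts $\psi$ with $\psi(h_1,0)\in\Gamma$ for small $h_1$. This set is mapped into itself by $\widehat T$, so it is Zariski dense by Theorem 3.4. Send a chart to its base point and to the first $r$ derivatives of $v$ with respect to $u$ along $\psi(h_1,0)$. This rational map is dominant. Hence the points $(u,\Phi(u),\dots,\Phi^{(r)}(u))$ are Zariski dense in $\mathbb C^{r+2}$ for every $r\ge2$. ∎

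**Remark 3.7.** (a) Under (3.1), let $\overline R\ge R$ be an analytic bound on a connected open subset of $\Omega$. If $\overline R$ satisfies some algebraic partial differential equation, as every elementary function does, then $\overline R>R$ almost everywhere. At those points, an estimate $C\,\overline R^{\,\varphi^n}$ exceeds $t^\star-t_n$ by a factor that grows doubly exponentially in $n$.

(b) The second analysis in [2, Lemma 2.8] uses (1.3) with the constants $L/(1-M_0c)$ and $M_0/(1-M_0c)$, in the notation of that paper. Lemma 2.1 and Theorem 3.6 apply to it with $k=L/M_0$.

## 4. NUMERICAL EXAMPLES

### 4.1. Example 1

The optimal quantities are easy to compute, although they have no closed form. Let $\lambda=\frac12$. For $k=1$ and $(u,v)=(0.5,\,0.15)$, formula (2.4) gives $E_6\approx8.0\times10^{-12}$ and $R\approx0.241$. The explicit bound (2.9) of [2] for $E_6$ is about $1.3\times10^{-2}$.

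For $k=\frac{12}7$, equation (2.3) gives $\alpha=\frac23$ and $z^*=(\frac14,\frac16)$. Criterion (2.5) of [2] becomes $v\le\frac16$ and $57v+18u\le14$. Table 1 compares it with $\Phi$, computed by Remark 2.6(a).

Table 1. Largest accepted value of $M\eta$ for $\lambda=\frac12$ and $K/M=\frac{12}7$

| $Mc$ | 0 | 1/4 | 1/2 | 1 | 4 |
|---|---|---|---|---|---|
| Criterion (2.5) of [2] | 1/6 | 1/6 | 0.087… | none | none |
| $\Phi(Mc)$ | 0.198… | 1/6 | 0.143… | 0.110… | 0.046… |

### 4.2. Example 2

The normalization by $w_N$ in Remark 2.6(a) matters. Let $\alpha_N$ be the fraction in (1.3) for $n=N$. Lemma 2.4 of [2] asserts convergence when $t_1\le\dots\le t_{N+1}$, the denominator of $\alpha_N$ is positive, and

$$0\le\alpha_N\le\alpha\le1-2M(t_{N+1}-t_N).$$

Take $\lambda=0$ and $F(x)=x^2-x+\frac4{15}$ on $\mathbb R$, with $x_{-1}=-1$ and $x_0=0$. Then ($\mathcal C_1$)–($\mathcal C_5$) hold with $K=M=c=1$ and $\eta=\frac2{15}$. For $N=1$ we find $t_2-t_1=\frac{34}{195}$, a denominator equal to $\frac{109}{195}$, and

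$$\alpha_1=\frac{60}{109}<\alpha=\frac{\sqrt5-1}2<\frac{127}{195}=1-2(t_2-t_1).$$

Yet $F$ has no real zero. So that lemma, and the variant of [2, Theorem 2.6] based on it, fail as stated. Remark 2.6(a) provides a valid replacement.

## 5. CONCLUSION

Under ($\mathcal C_1$)–($\mathcal C_4$), the secant method and Newton's method are the only members of the family (1.2) whose optimal error bounds have elementary formulas of bounded length. For every other member, the optimal R-factor satisfies no algebraic partial differential equation. For $\lambda<1$, the criteria for (1.3) can be weakened exactly as far as $M\eta\le\Phi(Mc)$, and $\Phi$ satisfies an algebraic differential equation only when $K=M$. We have not determined the convergence domain of the method itself when $K>M$.
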